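# Sharp Minimax Bounds in Density Support Estimation under a Perimeter Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery, in measure of the symmetric difference, of the support of a bounded density $f$ on $\mathbb R^d$, $d\ge2$, from $n$ independent observations, when the boundary is controlled only through its perimeter. For uniform distributions on sets of isoperimetric deficit at most $D>0$, we prove that the minimax relative error (truncated at 1) is asymptotically equivalent to $D\,(\ln n/(dn))^{1/d}$. We also find the exact constant for densities bounded away from zero on their support and for fractional perimeters. A single data-driven estimator attains all these constants. For bounded densities on the unit cube which may approach zero, with $\lambda(0<f\le t)\le Mt^\kappa$, the minimax rate under a perimeter bound is $(n^{1/d}(\ln n)^{2-1/d})^{-\kappa/(1+\kappa)}$. In both settings, the Devroye–Wise union of balls misses the optimal rate however its radius is chosen.

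*Index Terms* — Support estimation, Exact minimax constant, Adaptation, Isoperimetric deficit, Vacancy.

*AMS Classification*: 62G05, 62C20, 60D05.

## 1 Introduction

Consider an independent sample $X_1,\dots,X_n$ from an unknown density $f$ on $\mathbb R^d$, where $d\ge2$. We wish to recover the set
$$S_f=\{x\in\mathbb R^d:f(x)>0\}.$$
The error of an estimate $A$ is the Lebesgue measure $\lambda(A\triangle S_f)$ of the symmetric difference. Null sets play no role, so $S_f$ may be identified with the closed support whenever $\lambda(\partial S_f)=0$.

The standard estimator is the union of equal balls centered at the observations (Devroye and Wise, 1980). For a fixed density vanishing quadratically at a smooth boundary, and for suitable radii, Biau, Cadre, and Pelletier (2008) found the exact asymptotics of its mean error. Biau, Cadre, Mason, and Pelletier (2009) then proved central limit theorems for the error and for the vacancy, that is, the volume of the support left uncovered (Hall, 1988). Following Baíllo, Cuevas, and Justel (2000), they motivate the estimator as a general-purpose method for supports of unknown shape.

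This motivation raises a question which limit theorems at a fixed density cannot answer. How well can a support be estimated when its shape is unrestricted, and does the union of balls reach that limit? We answer it for classes in which only the *size* of the boundary is bounded. No smoothness, convexity or standardness is required, and the numbers of components and of holes are arbitrary.

For the uniform distribution, our main Theorem 2.1 reads
$$\inf_{\tilde S}\ \sup_{\delta(S_f)\le D}\ \mathbb E\min\left\{1,\frac{\lambda(\tilde S\triangle S_f)}{\lambda(S_f)}\right\}\ \sim\ D\left(\frac{\ln n}{dn}\right)^{1/d}. \tag{1.1}$$
Here $D>0$, and $\delta(S)$ is the isoperimetric deficit, the relative excess of the perimeter of $S$ over that of a ball of the same volume. The theorem also covers densities bounded above and below on their support, fractional perimeters, and deficits growing as a small enough power of $n$. One estimator attains the constant in all these cases. It takes a union of small balls and fills in every location around which the vacancy is small.

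Theorem 2.2 treats bounded densities on the unit cube which may tend to zero, subject to a margin condition. It gives the minimax rate, including the power of the logarithm. Theorem 2.3 shows that in both settings the union of balls and the $r$-convex hull lose a power of $\ln n$, even if an oracle chooses the radius after seeing the sample.

Minimax *rates* in the symmetric difference metric are known for smooth and for convex supports; see Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995), Härdle, Park, and Tsybakov (1995) and Brunel (2018). Margin conditions were used by Cuevas and Fraiman (1997), and by Patschkowski and Rohde (2016), who obtained the rate for Hölder densities up to a logarithmic factor. The closest result to (1.1) that we know is that of Korostelev, Simar, and Tsybakov (1995), who found an asymptotically efficient estimator of a planar monotone boundary in the Hausdorff metric. We know of no published exact minimax constant for estimating a support in measure over a nonparametric class. In the related problem of regression with bounded variation, Hu, Green, and Tibshirani (2022) obtain the rate $n^{-1/d}$ up to logarithms.

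Section 2 contains the assumptions, the estimator and the results. The three theorems are proved in Sections 3, 4 and 5. The Appendix proves the isoperimetric inequality responsible for the constant in (1.1).

## 2 Minimax risk under a perimeter constraint

### 2.1 Notation and assumptions

We index balls by their volume: $\mathcal B_w(x)$ is the closed ball with center $x$ and **volume** $w$. The ball of radius 1 has volume $\omega_d$, and $\mu$ is the law of $X_1$. We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $x_n\asymp y_n$ if this ratio stays between two positive constants. Infima over $\tilde S$ run over all estimators, randomized or not.

Fix $s\in(0,1]$ and put
$$\gamma=s/d\in(0,1/2].$$
For a Borel set $A$ of finite volume, $\mathrm{Per}_1(A)$ is the De Giorgi perimeter, which is the surface area when $A$ is smooth. For $s<1$, the fractional perimeter is
$$\mathrm{Per}_s(A)=\int_A\int_{A^c}\|x-y\|^{-d-s}\,\mathrm dy\,\mathrm dx .$$
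It can be finite for fractal boundaries. We normalize by setting
$$P(A)=\frac{\mathrm{Per}_s(A)}{\mathrm{Per}_s(\mathcal B_1(0))},\qquad \delta(A)=\frac{P(A)}{\lambda(A)^{1-\gamma}}-1 .$$
A ball of volume $v$ thus has $P=v^{1-\gamma}$ and $\delta=0$.

Let $0<a\le1<b$, or $a=b=1$. We denote by $\mathcal F(D)$ the class of densities satisfying the following conditions.

**Assumption Set 1**

(a) $\lambda(S_f)<\infty$ and $\delta(S_f)\le D$.

(b) $a\le\lambda(S_f)f\le b$ on $S_f$.

The choice $a=b=1$ gives the uniform distributions. The class is invariant under dilations, so we use the relative loss
$$\mathcal L(A,S)=\min\{1,\lambda(A\triangle S)/\lambda(S)\}.$$

Next let $\kappa>0$, $L,M\ge1$ and $b\ge4^d/\omega_d$. We denote by $\mathcal G$ the class of densities satisfying the following conditions.

**Assumption Set 2**

(a) $S_f\subset[0,1]^d$ and $P(S_f)\le L$.

(b) $f\le b$.

(c) $\lambda(0<f\le t)\le Mt^\kappa$ for all $t>0$.

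After rescaling, every density considered by Biau, Cadre, Mason, and Pelletier (2009) lies in such a class, with $s=1$ and $\kappa=1/2$.

### 2.2 Main results

For $n\ge16$, let $m=\lceil\ln\ln n\rceil$ and $n'=n-\lfloor n/m\rfloor$. For $u>0$ and an integer $k\ge1$, put $U=\bigcup_{i\le n'}\mathcal B_u(X_i)$ and
$$A(u,k)=U\cup\big\{x:\lambda\big(\mathcal B_{mku}(x)\setminus U\big)\le ku\big\}. \tag{2.1}$$
Let $\nu$ be the empirical measure of $X_{n'+1},\dots,X_n$. Our estimator $\hat S_n$ is the set $A(u,k)$ which minimizes
$$\Phi(A)=\frac{\lambda(A)}{\big(1-m\,\nu(A^c)\big)_+}\in(0,\infty]$$
over $u\in\{2^j:j\in\mathbb Z\}$ and $1\le k\le n$, with ties broken lexicographically. A minimizer exists almost surely, because $\Phi\ge u$, while $\Phi$ is infinite for small $u$ and finite for large $u$. The construction uses none of $s$, $a$, $b$, $D$, and no information on the location or scale of $S_f$.

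**Theorem 2.1** *Let $s,a,b$ be fixed as in Assumption Set 1. Suppose that (D.i) $\inf_nD_n>0$ and (D.ii) $D_n=\mathrm O(n^{\gamma'})$ for some $\gamma'<\gamma$. Set*
$$v_n=\frac{\ln(n^\gamma/D_n)}{an},\qquad \psi_n=D_nv_n^\gamma .$$
*Then*
$$\inf_{\tilde S}\sup_{f\in\mathcal F(D_n)}\mathbb E\,\mathcal L(\tilde S,S_f)\ \sim\ \sup_{f\in\mathcal F(D_n)}\mathbb E\,\mathcal L(\hat S_n,S_f)\ \sim\ \psi_n .$$

**Remark 2.1** *A deficit $D_n$ pays for about $D_nv_n^{\gamma-1}$ spherical holes of volume $v_n$, whose total volume is $\psi_n$. Slightly smaller holes are outnumbered by the gaps which the sample leaves by chance. The theorem says that no other use of the perimeter is more harmful.*

The next statement uses the ordinary, untruncated loss.

**Corollary 2.1** *Let $L>0$, $V_*=(\gamma L)^{1/(1-\gamma)}$ and $0<V_0\le V_*$. For samples from the uniform distribution on $S$,*
$$\inf_{\tilde S}\ \sup_{P(S)\le L,\ V_0\le\lambda(S)<\infty}\mathbb E\lambda(\tilde S\triangle S)\ \sim\ \frac{1-\gamma}{\gamma}\,V_*\left(\frac{\gamma\ln n}{n}\right)^\gamma .$$

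For planar sets of ordinary perimeter at most $p$, the right-hand side is $\frac{p^2}{16\pi}\sqrt{\frac{\ln n}{2n}}$.

We now allow the density to approach zero.

**Theorem 2.2** *For the class $\mathcal G$ of Assumption Set 2,*
$$\inf_{\tilde S}\sup_{f\in\mathcal G}\mathbb E\lambda(\tilde S\triangle S_f)\ \asymp\ \varphi_n:=\big(n^{\gamma}(\ln n)^{2-\gamma}\big)^{-\kappa/(1+\kappa)} .$$

**Remark 2.2** *Here the obstruction is a cloud of tiny components which imitates a region of low density. The class imposes no smoothness on $f$, and faster rates are possible over smooth subclasses. We do not identify a constant in Theorem 2.2, and its estimator is randomized and depends on $s$, $\kappa$ and $b$.*

Finally, let $U_u=\bigcup_{i\le n}\mathcal B_u(X_i)$ be the Devroye–Wise estimator. Let $H_u\subset U_u$ be the set of $x$ such that every closed ball of volume $u$ containing $x$ contains an observation. Up to the use of closed balls, $H_u$ is the $r$-convex hull of the sample, with $\omega_dr^d=u$ (see Rodríguez-Casal, 2007). Put
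$$e_n=\inf\big\{\lambda(A\triangle S_f):u>0,\ H_u\subset A\subset U_u\big\}.$$

**Theorem 2.3** *Fix $D>0$. There is a constant $c>0$ such that:*

*(i) along some sequence of uniform densities in $\mathcal F(D)$ with supports of volume 1, $\mathbb P(e_n\ge c\,n^{-\gamma}\ln n)\to1$;*

*(ii) along some sequence of densities in $\mathcal G$, $\mathbb P(e_n\ge c\,n^{-\gamma\kappa/(1+\kappa)})\to1$.*

## 3 Proof of Theorem 2.1

The lower bound uses a sparse prior, as in Donoho and Johnstone (1994) and Butucea, Ndaoud, Stepanova, and Tsybakov (2018). Removing features below a critical volume is a familiar idea in image denoising (Coupier, Desolneux, and Ycart, 2005). The criterion $\Phi$ is a scale-free variant of the excess mass (Polonik, 1995).

Throughout the proofs, $C$ and $c$ are positive constants which do not depend on $n$ or on the density within its class. They may depend on a fixed $\varepsilon$. Inequalities involving $n$ hold for all large $n$, uniformly over the class. We use the following results.

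**Fact 3.1** *Let $A$ be a Borel set of finite volume.*

*(i) $P(A)\ge\lambda(A)^{1-\gamma}$. (See Maggi, 2012, for $s=1$; Almgren and Lieb, 1989, and Frank and Seiringer, 2008, for $s<1$.)*

*(ii) (Galerne, 2011.) One has $\lambda(A\triangle(A+h))\le\|h\|\,\mathrm{Per}_1(A)$ for all $h$, and, in $[0,\infty]$,*
$$\mathrm{Per}_1(A)=\lim_{r\to0}\frac1{2\omega_{d-1}r}\int_{\|e\|=1}\lambda\big(A\triangle(A+re)\big)\,\mathrm de .$$

From (ii) if $s=1$, and from the definition if $s<1$, both $P(A\cup B)$ and $P(A\setminus B)$ are at most $P(A)+P(B)$, and
$$\int_A\lambda(\mathcal B_w(x)\setminus A)\,\mathrm dx=\int_{A^c}\lambda(\mathcal B_w(x)\cap A)\,\mathrm dx\le Cw^{1+\gamma}P(A). \tag{3.1}$$
The following strengthening of Fact 3.1-(i) is proved in the Appendix.

**Lemma 3.1** *Let $S$ have finite volume, let $v>0$ and $w\ge2^{d+1}v$, and put $T=\{x\notin S:\lambda(\mathcal B_w(x)\setminus S)\le v\}$. Then, with $C$ depending only on $d$ and $s$,*
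$$\lambda(S)^{1-\gamma}+v^{-\gamma}\lambda(T)\le\big(1+C(v/w)^\gamma\big)P(S).$$

Write $D=D_n$. By (D.i) and (D.ii), we have $nv_n\asymp\ln n$, $\psi_n\to0$ and $\psi_n\ge cn^{-1/2}$. Moreover, for every fixed $p$,
$$e^{-anv_n}=Dn^{-\gamma}\quad\text{and}\quad m^pDn^{-\gamma}=\mathrm o(\psi_n). \tag{3.2}$$

Fix $\varepsilon\in(0,1/10)$. We prove the lower bound in Subsection 3.1. In Subsection 3.2 we study one well-tuned set of the form (2.1), and in Subsection 3.3 we show that $\hat S_n$ does as well. Subsection 3.4 derives the corollary.

### 3.1 The lower bound

Let $v=(1-\varepsilon)v_n$ and $k=\lfloor(1-\varepsilon)Dv^{\gamma-1}\rfloor$. Then $k\to\infty$ and $kv\sim(1-\varepsilon)^{1+\gamma}\psi_n$. Let $B$ be a closed ball of volume $1+kv$. For a small constant $\eta>0$, its interior contains $N=\lfloor\eta/v\rfloor$ disjoint balls $O_1,\dots,O_N$ of volume $v$, which we call sites.

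For $J\subset\{1,\dots,N\}$ with $k$ elements, let $S_J=B\setminus\bigcup_{j\in J}O_j$. Then $\lambda(S_J)=1$ and
$$P(S_J)\le(1+kv)^{1-\gamma}+kv^{1-\gamma}\le1+kv+(1-\varepsilon)D\le1+D .$$
Let $f_J$ equal $a$ on the sites $O_j$, $j\notin J$, and equal
$$\frac{1-a(N-k)v}{1-(N-k)v}$$
on the rest of $S_J$. For small $\eta$ this value lies in $[1,b]$, so $f_J\in\mathcal F(D)$.

Choose $J$ uniformly at random, and let $N_0$ be the number of sites containing no observation. The likelihood depends on $J$ only through the indicator that all the sites of $J$ are empty. Hence the posterior law of $J$ is uniform on the $k$-subsets of the empty sites, and each empty site is a hole with posterior probability $k/N_0$. On $\{N_0\ge2k\}$, every set $A$ therefore satisfies
$$\mathbb E\big[\lambda(A\triangle S_J)\mid X_1,\dots,X_n\big]\ge N_0\,v\,\min\Big(\frac k{N_0},1-\frac k{N_0}\Big)=kv .$$
The same bound holds for $\mathcal L$. Indeed, if $\lambda(A\triangle B)>2kv$, replacing $A$ by $B$ does not increase the loss for any $J$. If $\lambda(A\triangle B)\le 2kv$, then $\lambda(A\triangle S_J)\le3kv<1$, and the truncation has no effect.

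Given $J$, the variable $N_0-k$ is a sum of negatively correlated indicators, so its variance is at most its mean $(N-k)(1-av)^n$. By (3.2),
$$\frac{(N-k)(1-av)^n}{k}\ge\frac{c\,e^{-anv}}{\psi_n}=\frac{c\,e^{\varepsilon anv_n}}{(nv_n)^\gamma}\to\infty .$$
Thus $\mathbb P(N_0\ge2k)\to1$, and the minimax risk is at least $(1-\mathrm o(1))(1-\varepsilon)^{1+\gamma}\psi_n$.

### 3.2 A well-tuned candidate

Let $f\in\mathcal F(D)$ and $S=S_f$. After a dilation we may assume that $\lambda(S)=1$, provided that $u$ ranges over a fixed multiple of the dyadic grid. Then $a\le f\le b$ on $S$, and $P(S)\le1+D\le CD$.

Let $u$ be the grid point in $[m/n,2m/n)$, and put
$$k=\lceil(1+3\varepsilon)v_n/u\rceil,\qquad v=ku,\qquad w=mv,\qquad A^*=A(u,k).$$
Note that $k\asymp nv_n/m\to\infty$, so $v\sim(1+3\varepsilon)v_n$.

**Lemma 3.2** *Uniformly over $\mathcal F(D)$,*
$$\mathbb E\big(\lambda(A^*\setminus S)-(1+3\varepsilon)\psi_n\big)_+=\mathrm o(\psi_n)\quad\text{and}\quad m\,\mathbb E\lambda(S\setminus A^*)=\mathrm o(\psi_n).$$

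**Proof of Lemma 3.2** By (3.1),
$$\mathbb E\lambda(U\setminus S)\le nb\int_{S^c}\lambda(\mathcal B_u(x)\cap S)\,\mathrm dx\le Cm^2Dn^{-\gamma}. \tag{3.3}$$
If $x\in A^*\setminus(S\cup U)$, then $\lambda(\mathcal B_w(x)\setminus S)\le v+\lambda(\mathcal B_w(x)\cap(U\setminus S))$. So either $x$ belongs to
$$T=\{x\notin S:\lambda(\mathcal B_w(x)\setminus S)\le(1+\varepsilon)v\},$$
or $\lambda(\mathcal B_w(x)\cap(U\setminus S))>\varepsilon v$. By Markov's inequality and Fubini's theorem, the points of the second kind have volume at most $(m/\varepsilon)\lambda(U\setminus S)$. Hence
$$\lambda(A^*\setminus S)\le\lambda(T)+(1+m/\varepsilon)\lambda(U\setminus S).$$
Lemma 3.1, together with (D.i) and $\gamma\le1/2$, gives
$$\lambda(T)\le\big((1+\varepsilon)v\big)^\gamma\big[(1+Cm^{-\gamma})(1+D)-1\big]\le(1+3\varepsilon)\psi_n .$$
The first assertion now follows from (3.3) and (3.2).

For the second, split $S$ into
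$$S_1=\{x\in S:\lambda(\mathcal B_u(x)\setminus S)>u/2\},$$
$$S_2=\{x\in S\setminus S_1:\lambda(\mathcal B_{2^dw}(x)\setminus S)>\varepsilon v_n\},$$
and the remainder $S_3$. By (3.1), $\lambda(S_1)\le CmDn^{-\gamma}$ and $\lambda(S_2)\le Cm^2\psi_n$. For $x\in S_2$, we have $\mathbb P(x\notin U)\le e^{-an'u/2}\le e^{-am/4}$.

Now fix $x\in S_3$. Tile $\mathbb R^d$ by cubes whose diameter is the radius of $\mathcal B_u(0)$. Their volume is $c_du$, where $c_d$ depends only on $d$. Let $q=\lceil k/c_d\rceil$. The cubes meeting $\mathcal B_w(x)$ lie in $\mathcal B_{2^dw}(x)$, so there are at most $2^dmq$ of them.

A cube which meets $U^c$ contains none of $X_1,\dots,X_{n'}$. Thus, if $x\notin A^*$, at least $q$ of the cubes meeting $\mathcal B_w(x)$ are empty. Since $x\in S_3$, any $q$ of them have total $\mu$-measure at least $a(v-\varepsilon v_n)\ge a(1+2\varepsilon)v_n$. A union bound yields
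$$\mathbb P(x\notin A^*)\le(e2^dm)^q\exp\big(-an'(1+2\varepsilon)v_n\big)\le e^{-anv_n},$$
because $q\ln(e2^dm)=\mathrm o(nv_n)$ and $n'\sim n$. Altogether,
$$\mathbb E\lambda(S\setminus A^*)\le CmDn^{-\gamma}+Cm^2e^{-am/4}\psi_n ,$$
and (3.2) completes the proof. $\square$

### 3.3 Completion of the proof of Theorem 2.1

We keep the normalization $\lambda(S)=1$. Let $\tau=4\ln n/(n-n')$, and let $\Omega_n$ be the event that both of the following hold:

- every candidate $A=A(u,k)$ with $u\le n^{-6}$ has $\Phi(A)=\infty$;
- every candidate with $n^{-6}<u\le2$ satisfies $\tfrac12\mu(A^c)-\tau\le\nu(A^c)\le2\mu(A^c)+\tau$.

We claim that $\mathbb P(\Omega_n^c)\le Cn^{-2}$. If $x\in A(u,k)$, then $\mathcal B_{mku}(x)$ meets $U$. Hence all the candidates of the first kind lie in $\bigcup_{i\le n'}\mathcal B_{2^dmn^{-5}}(X_i)$. With probability at least $1-Cn^{-3}$, this set has $\nu$-measure zero, and then $\Phi=\infty$ for all of them.

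There are $\mathrm O(n\ln n)$ candidates of the second kind. For a binomial variable $Y$, Markov's inequality applied to $e^{\pm Y}$ gives $\mathbb P(Y\ge2\mathbb EY+y)\le e^{-y}$ and $\mathbb P(Y\le\mathbb EY/2-y)\le e^{-y}$. Applying these bounds conditionally on $X_1,\dots,X_{n'}$, with $y=4\ln n$, proves the claim.

Put
$$\zeta=2bm\lambda(S\setminus A^*)+m\tau,\qquad Z=\zeta+\big(\lambda(A^*\setminus S)-(1+3\varepsilon)\psi_n\big)_+ .$$
By Lemma 3.2 and $m\tau=\mathrm o(n^{-1/2})$, we have $\mathbb EZ=\mathrm o(\psi_n)$. On the event $\Omega_n\cap\{Z\le1/4\}$,
$$\Phi(\hat S_n)\le\Phi(A^*)\le\frac{1+\lambda(A^*\setminus S)}{1-\zeta}\le1+\xi,\qquad\text{where }\xi=(1+3\varepsilon)\psi_n+2Z\le1 .$$
In particular, $\hat S_n$ is a candidate of the second kind. Write $E_+=\lambda(\hat S_n\setminus S)$ and $E_-=\lambda(S\setminus\hat S_n)$. Since $am\ge4$, we have $m\nu(\hat S_n^c)\ge2E_--m\tau$. Therefore
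$$1+E_+-E_-=\lambda(\hat S_n)\le(1+\xi)(1-2E_-+m\tau)\le1+\xi-2E_-+2m\tau .$$
This gives $E_++E_-\le(1+3\varepsilon)\psi_n+4Z$. As $\mathcal L\le1$, we conclude that on the whole probability space
$$\mathcal L(\hat S_n,S)\le(1+3\varepsilon)\psi_n+4Z+\mathbf 1_{\Omega_n^c}. \tag{3.4}$$
The maximal risk of $\hat S_n$ is thus at most $(1+3\varepsilon+\mathrm o(1))\psi_n$. Since $\varepsilon$ is arbitrary, this bound and Subsection 3.1 prove the theorem. $\square$

### 3.4 Proof of Corollary 2.1

The function $V\mapsto LV^\gamma-V$ has its maximum $V_*(1-\gamma)/\gamma$ at $V_*$. For the lower bound, take $D=(1-\gamma)/\gamma$ and dilate the sets $S_J$ of Subsection 3.1 to volume $V_*$. They then satisfy $P\le L$.

For the upper bound, consider any sequence of admissible sets. By Fact 3.1-(i), their volumes $V_n$ lie in $[V_0,\bar V]$, where $\bar V=L^{1/(1-\gamma)}$. Apply (3.4) with the bounded sequence $D_n=\max(LV_n^{\gamma-1}-1,\eta)$, where $\eta\bar V=V_*(1-\gamma)/\gamma$. By Markov's inequality, $\mathbb P(\mathcal L(\hat S_n,S)=1)=\mathrm o(\psi_n)$.

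Replace $\hat S_n$ by the empty set when $\lambda(\hat S_n)>2\bar V$. This happens only if $\mathcal L=1$, and the resulting error never exceeds $3\bar V$. The risk is therefore at most $(1+\mathrm o(1))V_n\psi_n$. Finally, $V_nD_n\le V_*(1-\gamma)/\gamma$ and $\psi_n\sim D_n(\gamma\ln n/n)^\gamma$. $\square$

## 4 Proof of Theorem 2.2

Both bounds use the Chebyshev polynomials $T_k$, in the spirit of the work of Wu and Yang (2019) on the support size of a discrete distribution. In the upper bound we multiply polynomials attached to a chain of spatial scales, which yields the correct power of the logarithm. We write $\ell=\ln n$.

### 4.1 The lower bound

Let $B_0$ be the ball of radius $1/4$ at the center of the unit cube. Then $\lambda(B_0)\le1/4$ and $P(B_0)\le1/2$. Suppose that $0<t\le1$ and that $h:[0,1]^d\to\{0\}\cup[t,1]$ vanishes on $B_0$ and satisfies
$$\lambda(h>0)\le(t/2)^\kappa,\qquad P(\{h>0\})\le1/2 . \tag{4.1}$$
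Put $g_h=\lambda(B_0)^{-1}\mathbf 1_{B_0}+h$ and $f_h=g_h/\int g_h$. Then $1\le\int g_h\le2$, so $f_h\ge2$ on $B_0$ and $f_h\ge t/2$ on $\{h>0\}$. It follows that $f_h\in\mathcal G$.

Take $w=\ell/n$, $K=\lceil22\ell\rceil$ and $t=(w^\gamma/\ell^2)^{1/(1+\kappa)}$, so that $t^\kappa=\varphi_n$. Let $y_0,\dots,y_K$ be the extremal points of $T_K$ transported affinely to $[t,1]$. Lagrange interpolation gives coefficients $c_i$ with $p(0)=\sum_ic_ip(y_i)$ for all polynomials $p$ of degree at most $K$. The $c_i$ sum to 1 and alternate in sign, so
$$1+2\beta:=\sum_i|c_i|=T_K\Big(\frac{1+t}{1-t}\Big)\le e^{4K^2t}.$$
Hence $\beta\le C\ell^2t\to0$. The probability measures
$$\Pi_1=\frac{\sum_ic_i^+\delta_{y_i}}{1+\beta},\qquad\Pi_0=\frac{\delta_0+\sum_ic_i^-\delta_{y_i}}{1+\beta}$$
have the same moments up to order $K$.

Let $\Gamma\subset[0,1]^d\setminus B_0$ be a cube made of $R$ subcubes of volume $w$, where $Rw\sim\eta t^\kappa$ and $\eta$ is a small constant. Under prior $j\in\{0,1\}$, let $h$ vanish outside $\Gamma$ and be constant on each subcube, with independent values of law $\Pi_j$.

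Under prior 1, $\{h>0\}=\Gamma$ and (4.1) holds. Under prior 0, with probability at least $9/10$, at most $10\beta R$ values are nonzero. On that event $\lambda(h>0)\le\lambda(\Gamma)/4$ and
$$P(\{h>0\})\le C\beta Rw^{1-\gamma}\le C\eta\,\ell^2t^{1+\kappa}w^{-\gamma}=C\eta ,$$
with $C$ independent of $\eta$. So (4.1) holds there too, if $\eta$ is small.

Consider a Poisson process of intensity $2ng_h$. Its count in a subcube is mixed Poisson, with parameter $\theta\in[0,2\ell]$. Expanding $e^{-\theta}\theta^i/i!$ in powers of $\theta$ and using the matched moments, we see that the two laws of this count are within total variation distance
$$\sum_{k>K}\frac{(4\ell)^k}{k!}\le2^{-K}.$$
Given the counts, the points are uniform in their subcubes. The two marginal laws of the process are therefore within distance $R2^{-K}\to0$. With probability tending to 1 the process has at least $n$ points, and $n$ of them chosen at random form a sample from $f_h$. Thus the total variation distance between the two marginal laws of $(X_1,\dots,X_n)$ also tends to 0.

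If $\lambda(\tilde S\cap\Gamma)<\lambda(\Gamma)/2$, the error under prior 1 is at least $\lambda(\Gamma)/2$. Otherwise the error under prior 0 is at least $\lambda(\Gamma)/4$ on the event above. The probabilities of these two failures sum to at least $9/10-\mathrm o(1)$. Hence the minimax risk is at least $c\lambda(\Gamma)\ge c\varphi_n$.

### 4.2 A statistic for diffuse mass

If we keep a Poisson$(n/2)$ number of observations, we obtain a Poisson process, except on an event of exponentially small probability. Changing $n$ by a constant factor, we may thus assume that we observe a Poisson process with mean measure $\Lambda=n\mu$. Write $S=S_f$.

All cubes below are dyadic subcubes of $[0,1]^d$. A cube $Q$ is *thin* if $\lambda(Q\cap S)\le\lambda(Q)/2$, and *thick* otherwise. By (3.1), summing over pairs of cubes of volume $w$ which are equal or share a face,
$$\sum_{Q,Q'}\lambda(Q\cap S)\,\lambda(Q'\setminus S)\le Cw^{1+\gamma}. \tag{4.2}$$
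Consequently, the thin cubes of volume $w$ meet $S$ in a total volume at most $Cw^\gamma$, and there are at most $Cw^{\gamma-1}$ adjacent pairs made of a thin and a thick cube.

Choose a dyadic volume $w_0\in[\ell/n,2^d\ell/n)$, and set
$$\rho=w_0^\gamma/\ell^2,\qquad t=\rho^{1/(1+\kappa)},\qquad\text{so that}\quad t^\kappa=\rho/t\asymp\varphi_n .$$
Let $w_j=2^{-dj}w_0$ for $0\le j\le J$, where $J$ is the least integer with $w_J^\gamma\le\rho$. Then $2^{dJ}\asymp\ell^{2/\gamma}$. Let $u$ be the largest dyadic volume with
$$\tau:=ntu\le\ell^{-4-2/\gamma}.$$
We call the cubes of volume $u$ *cells*. Note that $u/w_0\to\infty$.

For $k\ge1$, define the nonnegative polynomial of degree $2k$
$$q_k(y)=\Big(\frac1{2k+1}\sum_{|i|\le k}T_{|i|}(1-2y)\Big)^2 .$$
For $y=\sin^2\phi$, it equals $\sin^2((2k+1)\phi)/((2k+1)^2y)$. Since $\cos(2i\phi)\ge1-2i^2y$, we get
$$1-4k^2y\le q_k(y)\le1\quad\text{and}\quad y\,q_k(y)\le k^{-2},\qquad0\le y\le1. \tag{4.3}$$
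The absolute values of the coefficients of $T_i(1-2y)$ sum to $T_i(3)\le6^i$. Those of $q_k$ therefore sum to at most $36^k$.

Let $k_j=\lfloor\varepsilon\ell/(j+1)^3\rfloor$, where $\varepsilon\le1/24$ will be fixed later. Let $Q_j(x)$ be the cube of volume $w_j$ containing $x$, and put $y_j(x)=\Lambda(Q_j(x))/(nbw_j)\in[0,1]$. For a cell $Q$ with $\theta=\Lambda(Q)$, define
$$F_Q=e^{-\theta}q_{k_0}(\theta/\ell)\int_Q\prod_{j=0}^Jq_{k_j}\big(y_j(x)\big)\,\Lambda(\mathrm dx),\qquad G_Q=F_Q+\ell^{-2}(1-e^{-\theta}).$$

**Lemma 4.1** *The following hold uniformly over $\mathcal G$.*

*(i) $0\le G_Q\le C/\ell$, and $G_Q\ge\tau/4$ if $\Lambda(Q)\ge\tau/2$.*

*(ii) The sum of $G_Q$ over all thin cells is at most $Cn\rho$.*

*(iii) $G_Q$ has an unbiased estimator $\hat G_Q$, computed from the points in $Q$, with $|\hat G_Q|\le2\ell\,n^{C_d\varepsilon}$, where $C_d$ depends only on $d$.*

**Proof of Lemma 4.1** (i) Let $g(\theta)=e^{-\theta}q_{k_0}(\theta/\ell)$. For $\theta\le\ell$, (4.3) gives $g(\theta)\le1$ and $\theta g(\theta)\le C/\ell$. For $\theta>\ell$, we have $q_{k_0}(\theta/\ell)\le(6\theta/\ell)^{2k_0}\le e^{\theta/2}$, so both bounds remain true. Hence $0\le G_Q\le C/\ell$.

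If $\theta\le\ell^{-2-2/\gamma}$, then
$$k_0^2\theta/\ell+\sum_jk_j^2y_j(x)\le C\theta\,\ell\,2^{dJ}\le C/\ell ,$$
and (4.3) gives $F_Q\ge\theta/2$. For larger $\theta$, the second term of $G_Q$ is at least $\ell^{-4-2/\gamma}/2\ge\tau/2$. This proves (i).

(ii) A thin cell which contains a thick cube of volume $w_0$ also contains a thin one, and hence an adjacent thin–thick pair. There are at most $Cw_0^{\gamma-1}$ such cells. By (i), they contribute at most $Cw_0^{\gamma-1}/\ell\le Cn\rho$.

In the remaining thin cells, all the cubes of volume $w_0$ are thin. Their terms $\ell^{-2}(1-e^{-\theta})$ thus sum to at most $C\ell^{-2}nw_0^\gamma=Cn\rho$. To bound their terms $F_Q$, classify $x$ according to the first $j\ge1$ for which $Q_j(x)$ is thick.

The thick cubes of volume $w_j$ with a thin parent have total volume at most $Cw_j^\gamma$. Keeping only the factor $q_{k_j}$, we see from (4.3) that each contributes at most $nbw_j/k_j^2$. The points for which no such $j\le J$ exists have total $\Lambda$-measure at most $Cnw_J^\gamma$. The terms $F_Q$ therefore sum to at most
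$$Cn\sum_{j=1}^J\frac{w_j^\gamma}{k_j^2}+Cnw_J^\gamma\le Cn\rho\Big(1+\sum_{j\ge1}(j+1)^62^{-sj}\Big)\le Cn\rho .$$

(iii) Expand the polynomials in $F_Q$. Each term $\theta^{i_*}\int_Q\prod_j\Lambda(Q_j(x))^{i_j}\Lambda(\mathrm dx)$ is the $\Lambda^{\otimes i}$-measure of a known subset of $Q^i$, where $i=1+i_*+\sum_ji_j\le\ell$. Hence
$$F_Q=e^{-\theta}\sum_{1\le i\le\ell}\int_{Q^i}p_i\,\mathrm d\Lambda^{\otimes i}$$
for functions $p_i$ which do not depend on $f$. Since $\ell/(nbw_j)\le2^{dj}$,
$$\sum_i\ell^i\sup|p_i|\le\ell\,36^{k_0}\prod_{j=0}^J\big(36\cdot4^{dj}\big)^{k_j}\le\ell\,n^{C_d\varepsilon}.$$
Let $\xi_1,\dots,\xi_N$ be the points falling in $Q$, in order of appearance. With $p_N=0$ for $N=0$ and for $N>\ell$, set
$$\hat G_Q=N!\,p_N(\xi_1,\dots,\xi_N)+\ell^{-2}\mathbf 1\{N>0\}.$$
The variable $N$ is Poisson$(\theta)$, and given $N$ the points are independent with law $\Lambda|_Q/\theta$. Thus $\mathbb E\hat G_Q=G_Q$. The stated bound follows from $N!\le\ell^N$ for $N\le\ell$. $\square$

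### 4.3 Completion of the proof of Theorem 2.2

Choose a dyadic volume $V$ with $V^\gamma\asymp\tau t^\kappa$. Each cube $\Gamma$ of volume $V$ contains
$$V/u=n^{(1-\gamma)/(1+\kappa)+\mathrm o(1)}$$
cells. Let $G_\Gamma$ and $\hat G_\Gamma$ be the averages of $G_Q$ and $\hat G_Q$ over these cells, and define
$$\tilde S=\bigcup\{\Gamma:\hat G_\Gamma\ge\tau/16\}.$$
Fix $\varepsilon$ so that $2C_d\varepsilon<(1-\gamma)/(1+\kappa)$. The $\hat G_Q$ are independent, so Hoeffding's inequality gives $\mathbb P(|\hat G_\Gamma-G_\Gamma|>\tau/32)\le1/n$. Therefore
$$\mathbb E\lambda(\tilde S\triangle S)\le\frac1n+\sum_{G_\Gamma<\tau/8}\lambda(\Gamma\cap S)+\sum_{G_\Gamma\ge\tau/32}\lambda(\Gamma\setminus S).$$

If $G_\Gamma<\tau/8$, Lemma 4.1-(i) shows that more than half of the cells of $\Gamma$ have $\Lambda(Q)<\tau/2$. On at least half of each such cell, $f\le t$. Hence $\lambda(\Gamma\cap\{f\le t\})\ge V/4$, and
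$$\lambda(\Gamma\cap S)\le\frac4V\lambda(\Gamma\cap S)\lambda(\Gamma\setminus S)+4\lambda(\Gamma\cap\{0<f\le t\}).$$
By (4.2) and Assumption 2-(c), the first sum is at most $CV^\gamma+4Mt^\kappa$.

If $G_\Gamma\ge\tau/32$, then $\lambda(\Gamma\setminus S)\le32\tau^{-1}G_\Gamma\,\lambda(\Gamma\setminus S)$. The cube $\Gamma$ has at most $2\lambda(\Gamma\cap S)/u$ thick cells, so
$$\lambda(\Gamma\setminus S)\le\frac{32}{nt}\sum_{Q\subset\Gamma\text{ thin}}G_Q+\frac{C}{\tau V}\lambda(\Gamma\cap S)\lambda(\Gamma\setminus S).$$
By Lemma 4.1-(ii) and (4.2), the second sum is at most $C\rho/t+CV^\gamma/\tau$. All these terms are $\mathrm O(\varphi_n)$. $\square$

## 5 Proof of Theorem 2.3

In case (i), put $u_0=\gamma\ln n/(2n)$. In case (ii), put $t=n^{-\gamma/(1+\kappa)}$ and $u_0=1/(nt)$. In both cases $nu_0\to\infty$, and the claimed bound is of order $n^{1-\gamma}u_0$. Let $r_0$ be the radius of $\mathcal B_{u_0}(0)$.

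Take a cube $\Gamma$ made of $R\sim\eta n^{1-\gamma}$ subcubes of diameter $r_0$, with $\eta$ a small constant. Place in each subcube a ball of volume $1/n$, called a grain. The union $W$ of the grains satisfies $P(W)\le2\eta$ and $\lambda(W)=\mathrm o(\lambda(\Gamma))$, while $\lambda(\Gamma)\asymp n^{1-\gamma}u_0\to0$.

In case (i), let $f$ be uniform on the union of $W$ and a ball of volume $1-\lambda(W)$ disjoint from $\Gamma$. Let $\Gamma'$ be a cube of fixed size inside this ball. Then $f\in\mathcal F(D)$ if $2\eta\le D$.

In case (ii), let $\Gamma'$ be a cube of volume $\eta t^\kappa$, and place $\Gamma$, $\Gamma'$ and $B_0$ disjointly in $[0,1]^d$. For small $\eta$, the function $h=\mathbf 1_W+t\mathbf 1_{\Gamma'}$ satisfies (4.1). Take $f=f_h\in\mathcal G$.

Let $\Gamma_0$ and $\Gamma_0'$ be the cubes concentric with $\Gamma$ and $\Gamma'$, with half the side length. Put
$$Y=\lambda\big((H_{u_0}\setminus S_f)\cap\Gamma_0\big),\qquad Y'=\lambda(\Gamma_0'\setminus U_{u_0}).$$
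Both $H_u$ and $U_u$ increase with $u$. Considering $u\ge u_0$ and $u<u_0$ separately, we get $e_n\ge\min(Y,Y')$.

A closed ball of radius $r_0$ centered in a subcube contains that subcube. So $x\in\Gamma_0$ belongs to $H_{u_0}$ as soon as all the subcubes meeting $\mathcal B_{u_0}(x)$ contain an observation. There are boundedly many of them, each of probability between $1/(2n)$ and $1/n$. Hence this event has probability at least $c$, and $\mathbb EY\ge cn^{1-\gamma}u_0$.

Moving one observation changes $Y$ by at most $Cu_0$, and only if its old or new position lies in $\Gamma$. By the Efron–Stein inequality,
$$\mathrm{Var}\,Y\le Cn\mu(\Gamma)u_0^2\le Cn^{1-\gamma}u_0^2=\mathrm o\big((\mathbb EY)^2\big).$$

Likewise, $\mathrm{Var}\,Y'\le Cn\mu(\Gamma')u_0^2$. In case (i), this is $\mathrm O((\ln n)^2/n)$, while $\mathbb EY'\ge c(1-u_0)^n\ge cn^{-\gamma/2}$. In case (ii), it is $\mathrm O(n^{1-\gamma}u_0^2)$, while $\mathbb EY'\ge ct^\kappa(1-1/n)^n\ge cn^{1-\gamma}u_0$. In both cases, Chebyshev's inequality shows that $\min(Y,Y')\ge cn^{1-\gamma}u_0$ with probability tending to 1. $\square$

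## 6 Appendix: An isoperimetric inequality for sets with small holes

We prove Lemma 3.1. The small parts of $S^c$ need not be connected components, so we detach them by a random cut and show that the cut adds little perimeter.

We may assume that $P(S)<\infty$ and, by Fact 3.1-(i), that $T\ne\emptyset$. Let $2r$ be the radius of $\mathcal B_w(0)$, and put
$$T'=\{x\notin S:\mathrm{dist}(x,T)<r\}.$$
For $x\in T'$, the ball of radius $r$ around $x$ meets $S^c$ in a volume at most $v$. This ball contains $\mathcal B_{2v}(x)$, since $w\ge2^{d+1}v$. Hence $\lambda(\mathcal B_{2v}(x)\cap S)\ge v$, and (3.1) gives
$$\lambda(T')\le Cv^\gamma P(S). \tag{6.1}$$

Let $\xi$ be uniform on $(0,r)$. Independently, let $(Q_i)$ be a grid of cubes of diameter $r$, translated uniformly at random. Put
$$E=\{x\notin S:\mathrm{dist}(x,T)<\xi\},\qquad E_i=E\cap Q_i .$$
Then $T\subset E\subset T'$, and $\lambda(E_i)\le v$ for every $i$.

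Say that a pair $(x,z)$ is *cut* if $x$ and $z$ lie in different cubes, or if exactly one of them is at distance less than $\xi$ from $T$. Since the distance to $T$ is 1-Lipschitz, this has probability at most $C\min(1,\|x-z\|/r)$. Writing $\chi_A=|\mathbf 1_A(x)-\mathbf 1_A(z)|$, we have
$$\chi_{S\cup E}+\sum_i\chi_{E_i}\le\chi_S+2\big(\mathbf 1_{T'}(x)+\mathbf 1_{T'}(z)\big)\mathbf 1\{(x,z)\text{ is cut}\}. \tag{6.2}$$
Indeed, if at least one of the two points is in $S$, the left-hand side equals $\chi_S$. If neither is, the left-hand side is 0 or 2. It is 2 only when one point lies in some $E_i$ and the other does not lie in that $E_i$, and then the pair is cut.

There are measures $K_j$ on $\mathbb R^d$ such that, for every Borel set $A$ of finite volume,
$$P(A)=\lim_{j\to\infty}\iint|\mathbf 1_A(x)-\mathbf 1_A(x+h)|\,\mathrm dx\,K_j(\mathrm dh),$$
and
$$\int\min(1,\|h\|/r)\,K_j(\mathrm dh)\le Cr^{-s}.$$
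For $s<1$, take a fixed multiple of $\|h\|^{-d-s}\mathrm dh$. For $s=1$, Fact 3.1-(ii) allows us to take the uniform measure on the sphere of radius $1/j$, with total mass a fixed multiple of $j$.

Put $z=x+h$ in (6.2), integrate with respect to $\mathrm dx\,K_j(\mathrm dh)$, and take expectations. Fatou's lemma and (6.1) give
$$\mathbb E\Big[P(S\cup E)+\sum_iP(E_i)\Big]\le P(S)+Cr^{-s}\lambda(T')\le\big(1+C(v/w)^\gamma\big)P(S).$$
By Fact 3.1-(i), $P(S\cup E)\ge\lambda(S)^{1-\gamma}$ and $P(E_i)\ge\lambda(E_i)^{1-\gamma}\ge v^{-\gamma}\lambda(E_i)$. Since $\sum_i\lambda(E_i)\ge\lambda(T)$, the lemma follows. $\square$
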